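# Online Rounding with Moving Costs Is Lossy Even on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for $k$-clustering with moving costs, and for $k$-server, typically maintain a fractional placement of $k$ facilities and round it online. On the line and on hierarchically separated trees (HSTs), the rounding can preserve all marginals while losing only a constant factor in moving cost. We show that this is impossible on general trees: on the complete binary tree with $n$ vertices, the optimal loss is $\Theta(\log\log n)$. We also prove a lower bound of $\Omega(\sqrt{\log n})$ in the Euclidean plane, which we derive from a tight $\Omega(\log n)$ bound on series-parallel graphs. All lower bounds allow unlimited memory and computation. They persist when the marginals may be distorted by any constant factor, provided that fully open vertices stay open.

## 1 Introduction

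In *Online $k$-Clustering with Moving Costs*, a learner repeatedly places $k$ facilities in a metric space. It pays for connecting the arriving clients and for relocating the facilities. Christou, Skoulakis and Cevher [6] obtain $\mathcal O(\log n)$-regret in three steps: they embed the metric into a random HST, learn a fractional placement there, and round it with a scheme called Cut&Round. The last two steps lose only constants. The logarithm comes entirely from the embedding, so one would like to round in the original metric instead.

**Problem 1** (*Online Rounding with Moving Costs*). Fix a metric $(V,d)$ with $|V|=n$ and an initial placement of $k$ facilities. At each round $t=1,\dots,T$:

1. The adversary reveals $y^t\in[0,1]^V$ with $\sum_z y^t_z=k$.
2. The rounding scheme selects a random set $F_t\subseteq V$ with $|F_t|=k$.
3. The scheme pays the distance needed to move the facilities from $F_{t-1}$ to $F_t$.

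A scheme is *unbiased* if $\Pr[z\in F_t]=y_z^t$ for all $z$ and $t$. Its *loss* is the factor by which its moving cost exceeds the fractional one. Cut&Round is unbiased, as are the classical schemes for paging and $k$-server [4, 2, 1].

Offline, unbiased rounding is lossless in every metric. Online, Coester and Cosson [7] point out that constant-loss rounding is known only for the line, for HSTs, and for metrics that embed into HSTs with constant distortion. Lines and HSTs are both trees, which suggests the following question.

**Q.** *Does every tree admit an unbiased online rounding with constant loss? Does the plane?*

**Our Contribution and Techniques.** The answer to both parts is no.

| Metric | Optimal loss (worst case over $k$) | Reference |
|---|---|---|
| Line | $1$ | [17, 9] |
| HSTs | $\mathcal O(1)$ | [1, 6] |
| Complete binary tree | $\Theta(\log\log n)$ | Theorem 1 |
| Euclidean plane | $\Omega(\sqrt{\log n})$ | Theorem 2 |
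| Series-parallel graphs | $\Theta(\log n)$ | Theorem 3 |

Our adversary sends one unit of facility along shortest paths, but performs the pieces of this transport *out of order*. The scheme must commit to moving facilities along some pieces before it learns how they will be joined. Recursion repeats this difficulty at every distance scale, at no extra fractional cost.

Trees present an additional obstacle. Paths in a tree never merge again, so the recursion creates many nearby vertices from which the scheme can borrow facilities. We overcome this by making the branching at each scale exceed the number of facilities that all smaller scales can supply.

**Related Work.** Unbiased online rounding was developed for uniform metrics [4], weighted stars [2], HSTs [1, 6], and the line and circle [17, 9]. Türkoğlu [17] also showed that *lossless* online rounding can fail in general metrics. We are not aware of an earlier superconstant lower bound for trees or for the plane.

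For $k=n-1$, a scheme that is a fixed function of $y^t$ and a random seed also rounds the earthmover relaxation of metric labeling. The integrality gaps of [14] therefore apply to it. That argument does not cover schemes with memory, which are lossless for $k=n-1$.

Online learning of $k$-median without moving costs is studied in [11, 12], and competitive analysis with moving costs in [8].

Recursive edge replacement is a classical source of online lower bounds [13]. Our series-parallel graphs are variants of Laakso graphs [15, 16], and our planar drawing follows the idea of thin recursive constructions such as [3]. The complete binary tree is a classical obstruction to embeddings [5], though we use no non-embeddability theorem.

## 2 Preliminaries and Our Results

For fractional placements $y,y'$, let $\|y-y'\|$ be the minimum cost of transporting $y$ to $y'$. For integral placements $F,F'$, this is the minimum matching cost $M(F,F')$. The adversary is oblivious, and $y^0$ is the indicator vector of $F_0$.

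**Definition 1.** A scheme has *loss* $\rho$ if there is a constant $\beta$, which may depend on the metric and on $k$, such that every input satisfies
$$\mathbb E\Big[\sum_{t=1}^T M(F_{t-1},F_t)\Big]\le \rho\sum_{t=1}^T\|y^t-y^{t-1}\|+\beta .$$

**Definition 2.** For $\lambda\ge1$, consider the following properties, each required for all inputs, rounds $t$ and vertices $z$.

- **(P1)** If $y^t_z=1$, then $z\in F_t$ with probability 1.
- **(P2)** $\Pr[z\in F_t]\ge y^t_z/\lambda$.
- **(P3)** $\Pr[z\in F_t]\le \lambda y^t_z$.

A scheme is *$\lambda$-selective* if it satisfies (P1) and (P2). It is *$\lambda$-faithful* if it satisfies all three.

Unbiased schemes are $1$-faithful. When $0<k<n$, (P1) forces the loss to be at least 1, because integral inputs must be copied. We use two published results.

**Theorem** ([1, Section 5.2]; [6, Theorem 4 and Lemma 5]). *The leaves of any HST admit an unbiased scheme with loss $\mathcal O(1)$, for every $k$.*

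**Theorem** ([10]). *Every $n$-point metric embeds into the leaves of a random HST so that no distance shrinks and every distance grows by a factor $\mathcal O(\log n)$ in expectation.*

Together they give an unbiased scheme with loss $\mathcal O(\log n)$ on every metric. Our main result is the following.

**Theorem 1.** *On the complete binary tree with $n$ vertices and unit edges, there is a value of $k$ for which every $\lambda$-faithful scheme has loss $\Omega(\log\log n/\lambda)$. For every $k$, there is an unbiased scheme with loss $\mathcal O(\log\log n)$.*

The next two results do not need (P3).

**Theorem 2.** *For infinitely many $n$, there are $n$ points in the Euclidean plane and a value $k=\Theta(n)$ for which every $\lambda$-selective scheme has loss $\Omega(\sqrt{\log n}/\lambda)$.*

**Theorem 3.** *For infinitely many $n$, there are an unweighted $n$-vertex series-parallel graph of maximum degree 4 and a value $k=\Theta(n)$ for which every $\lambda$-selective scheme has loss $\Omega(\log n/\lambda)$.*

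The last obstruction also appears in the clustering objective, with no assumption on marginals. For a multiset $R$ of clients, define the integral and fractional connection costs
$$C_R(F)=\sum_{z\in R}d(z,F),\qquad f_R(y)=\sum_{z\in R}\int_0^\infty\Big(1-\sum_{z':\,d(z,z')\le r}y_{z'}\Big)_+dr .$$

**Theorem 4.** *Let the facility-weight be $\gamma=8$. For infinitely many $n$, there are an $n$-vertex graph and a random sequence $(y^t,R_t)$ with positive fractional moving cost such that the following holds. Every online algorithm, even one that sees $(y^t,R_t)$ before choosing $F_t$, satisfies*
$$\mathbb E\sum_t\big(C_{R_t}(F_t)+\gamma M(F_{t-1},F_t)\big)\ \ge\ \mathbb E\sum_t\big(f_{R_t}(y^t)+\Omega(\log n)\,\gamma\|y^t-y^{t-1}\|\big).$$
*On every realization, the offline integral optimum is at most $\sum_t(f_{R_t}(y^t)+\gamma\|y^t-y^{t-1}\|)$.*

## 3 Overview of Our Approach

The lower bounds share three steps.

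1. We generate the input by a recursive procedure, Send, which never moves mass off a shortest path.
2. We assign each movement of the scheme to at most one recursive call.
3. We show that each level of the recursion costs the scheme an $\Omega(1/\lambda)$ fraction of the entire fractional cost.

Sections 4 and 5 carry out the last step on two graph families. All lemmas are proved in the Appendix.

### 3.1 Recursive Instances

Both families consist of graphs $Z_0,\dots,Z_m$ with unit edges. The *terminals* of $Z_j$ are one source and one or more sinks. The sinks lie at distance $\Lambda^j$ from the source, where $\Lambda=5$ in Section 4 and $\Lambda=6$ in Section 5. All other vertices are *interior*.

The graph $Z_0$ is a single edge. For $j\ge1$, the graph $Z_j$ is formed by gluing copies of $Z_{j-1}$, its *children*, at their terminals. The gluing points are its *junctions*. Every interior vertex of $Z_m$ is a junction of exactly one copy.

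Each junction is declared *full* or *empty*. The source of $Z_m$ is full and its sinks are empty. The *base placement* $y^0$ is the indicator vector of the full vertices, and $k$ is their number.

For a copy $Q$ of $Z_j$, the call $\mathrm{Send}(Q,w)$ has *level* $j$ and *weight* $w$. It moves mass $w$ from the source of $Q$ and spreads it evenly over the sinks. At level 0 this takes one round. At higher levels it is a sequence of calls on children. A *pause* of a call is its start, its end, or an instant between two of its child calls.

An *epoch* consists of $\mathrm{Send}(Z_m,1)$, followed by one round that restores $y^0$.

**Lemma 1.** *In both constructions, every $y^t$ lies in $[0,1]^V$. At the start of a call, the interior vertices of its copy have their base values. At each pause, so do the interior vertices of its children. In an epoch, the weights of the level-$j$ calls sum to $\Lambda^{m-j}$, and the fractional moving cost is at most $2\Lambda^m$.*

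We identify a call by its position in the recursion. Its weight and time interval are then deterministic, while its copy may depend on earlier random choices.

### 3.2 Own Steps and Charges

Route the facilities along shortest paths according to an optimal matching. A *step* is one traversal of an edge by one facility, so the moving cost equals the number of steps.

**Definition 3.** An *own step* of a call $g$ on $Q$ is a step made during $g$, on an edge of $Q$, outside the child whose call is currently running. Let $X_g$ be the number of own steps of $g$.

The calls running in a given round have nested copies. Hence a step is an own step of at most one call, and
$$\sum_g X_g\le\sum_t M(F_{t-1},F_t).\tag{1}$$

The *excess* of a vertex $z$ is $\mathbf 1[z\in F_t]-y^0_z$. The *charge* of a vertex set is its total excess. It increases by one when a step enters the set and decreases by one when a step leaves it.

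### 3.3 From One Epoch to a Bound on the Loss

**Lemma 2.** *Consider either the class of $\lambda$-selective schemes or the class of $\lambda$-faithful schemes.*

1. *If every scheme in the class pays at least $L$ per epoch in expectation, then every such scheme has loss at least $L/(2\Lambda^m)$.*
2. *A bijection of distortion $K$ changes the optimal loss by a factor of at most $K$. For faithful schemes, adding points to the metric cannot decrease the optimal loss.*

## 4 A Tight Bound on Binary Trees

Fix $m$. We build rooted trees $T_0,\dots,T_m$, with the root as source and the leaves as sinks. Let $P_j$ be the number of leaves of $T_j$, so $P_0=1$.

To build $T_j$, put $P=P_{j-1}$ and $B=8m^2P$. Stack five layers of copies of $T_{j-1}$ as follows.

| Layer | Attached copies | Number of copies | Leaves of the layer |
|---|---|---|---|
| 1 | one at the root | $1$ | $s$-vertices (full) |
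| 2 | one at each $s$-vertex | $P$ | $a$-vertices (empty) |
| 3 | $B$ at each $a$-vertex, colored $1,\dots,B$ | $BP^2$ | $b$-vertices (full) |
| 4 | one at each $b$-vertex | $BP^3$ | $c$-vertices (empty) |
| 5 | one at each $c$-vertex | $BP^4$ | sinks |

Thus $P_j=BP^5$. Every vertex strictly below the $a$-vertices inherits the color of its layer-3 copy.

**Algorithm 1** $\mathrm{Send}(Q,w)$ on a copy of $T_j$, $j\ge1$.

1. Call Send on every layer-4 copy with weight $w/(BP^3)$.
2. For phases $p=1,\dots,B$:
   - (a) Call Send on every layer-2 copy with weight $w/(BP)$.
   - (b) Draw $\pi(p)$ uniformly from the unused colors. Call Send on every layer-3 copy of color $\pi(p)$ with weight $w/(BP^2)$.
3. Call Send on the layer-1 copy with weight $w$, and on every layer-5 copy with weight $w/(BP^4)$.

For a call $g$, let $H_i$ be the number of open $c$-vertices of color $i$ at the end of Stage 1, and let $H=\sum_iH_i$. Let $\alpha_p$ be the number of open $a$-vertices at the end of part (a) of phase $p$.

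The cheap way to open a $c$-vertex leaves a vacancy at a $b$-vertex. That vacancy must be filled when its color is drawn, so a facility should already be waiting at an $a$-vertex. With few vacancies, the scheme cannot predict the right phase. With many, the $P$ facilities at the $s$-vertices cannot fill them all.

**Lemma 3.** *For a faithful scheme and a call $g$ of level $j\ge1$, with probability 1,*
$$X_g\ \ge\ 5^{j-1}\max\Big\{H-P,\ \sum_{p=1}^B\big(H_{\pi(p)}-\alpha_p\big)_+\Big\}.$$

**Lemma 4.** *For a $\lambda$-faithful scheme with $\lambda\le m$, a call $g$ of level $j\ge1$ and weight $w$ has $\mathbb E[X_g]\ge 5^{j-1}w/(4\lambda)$.*

It remains to pass to binary trees and to match the bound.

**Lemma 5.** *The tree $T_m$ embeds with distortion 2 into a complete binary tree of depth $2^{\mathcal O(m)}$.*

**Lemma 6.** *Every unweighted tree of depth $D\ge2$ admits an unbiased scheme with loss $\mathcal O(\log D)$.*

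*Proof of Theorem 1.* Let $\lambda\le m$. By (1) and Lemmas 1 and 4, an epoch on $T_m$ costs in expectation at least
$$\sum_{j=1}^m \frac{5^{m-j}\,5^{j-1}}{4\lambda}=\frac{m\,5^m}{20\lambda}.$$
By Lemma 2, the loss is at least $m/(40\lambda)$. For $\lambda>m$ this bound is trivial.

By Lemmas 2 and 5, the bound transfers, up to a factor of 2, to the complete binary tree of depth $D$ with $m=\Theta(\log D)$. Lemma 6 gives the upper bound. Finally, $D=\Theta(\log n)$. ∎

## 5 Series-Parallel Graphs and the Plane

Let $W$ be the graph with source $u$, sink $v$, and the ten arcs
$$us,\quad sa_1,\ sa_2,\quad a_1b,\ a_2b,\quad bc_1,\ bc_2,\quad c_1o,\ c_2o,\quad ov .$$
It consists of two consecutive diamonds and two *stems*, $us$ and $ov$.

Let $G_0$ be an edge, and obtain $G_j$ by replacing each arc of $W$ with a copy of $G_{j-1}$. The junctions $s$ and $b$ are full, and the other five are empty. The graph $G_m$ is series-parallel, has maximum degree 4, and has $n,k=\Theta(10^m)$.

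**Algorithm 2** $\mathrm{Send}(Q,w)$ on a copy of $G_j$, $j\ge1$.

1. Call Send on $sa_1$, $sa_2$, $bc_1$, in this order, each with weight $w/2$. The end of this stage is the *checkpoint*.
2. Draw $i\in\{1,2\}$ uniformly. Call Send on $a_ib$ with weight $w/2$.
3. Call Send on $bc_2$, $a_{3-i}b$, $c_1o$, $c_2o$, in this order, each with weight $w/2$.
4. Call Send on $us$ and $ov$, each with weight $w$.

The vertex $s$ holds only one facility, so it can supply only one of $a_1,a_2$. A vacancy at $b$ is therefore expensive to fill with probability at least $1/2$. Without (P3), the scheme may also store spare facilities inside a copy before its call begins. We account for these with a potential function.

For a call $g$ of level $j\ge1$, put $\ell_g=6^{j-1}$. Let $O_g$ be the event that its vertex $c_1$ is open at its checkpoint.

**Lemma 7.** *Suppose the placements $F_t$ satisfy (P1) and are chosen without knowledge of future draws. Then their expected moving cost in an epoch is at least $\frac18\sum_g\ell_g\Pr[O_g]$.*

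**Lemma 8.** *The graph $G_m$ embeds into the Euclidean plane with distortion at most $16\sqrt m$.*

*Proof of Theorems 2 and 3.* At the checkpoint of a call of weight $w_g$, the vertex $c_1$ has mass $w_g/2$. Lemma 1 gives
$$\sum_g \ell_g\,\frac{w_g}{2}=\frac{m\,6^m}{12}.\tag{2}$$
By (P2) and Lemma 7, an epoch costs at least $m6^m/(96\lambda)$ in expectation. The loss on $G_m$ is therefore at least $m/(192\lambda)$, which proves Theorem 3. Lemmas 2 and 8 then give a loss of $\Omega(\sqrt m/\lambda)$ in the plane, which proves Theorem 2. ∎

Theorem 4 also follows from Lemma 7, by using clients to enforce (P1) and to reward the events $O_g$. The proof is in Section C.3.

## 6 Conclusion

Constant-loss unbiased online rounding exists on lines and HSTs, but it does not extend to all trees or to the plane. On complete binary trees and on series-parallel graphs, embedding into a random HST and rounding there is optimal up to constants.

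**Limitations:** Theorems 1–3 use (P2). We do not resolve whether (P1) alone, which is all that $k$-server requires, permits constant loss, even on trees. Our results also do not exclude $\mathcal O(1)$-regret for the problem of [6]. In particular, the gap in Theorem 4 is measured against the fractional moving cost, not the total cost. The optimal loss remains open for general weighted trees and for the plane.

## Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 1

We show by induction on the level that a call of weight $w\le1$ has three properties:

- it lowers its source monotonically by $w$;
- it raises its sinks monotonically, by equal amounts totaling $w$;
- it returns each interior vertex to its starting value.

This is clear at level 0. At higher levels, the terminals change only during the last stage, and they change as required. It remains to check the junctions.

In Algorithm 1:

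- An $s$-vertex loses $w/P$ during Stage 2 and regains it in Stage 3.
- An $a$-vertex gains and then loses $w/(BP^2)$ in each phase.
- A $b$-vertex loses and then regains $w/(BP^3)$.
- A $c$-vertex gains and then loses $w/(BP^4)$.

In Algorithm 2, the vertex $s$ loses and then regains $w$. The vertex $b$ loses and regains $w/2$, twice. Each $a_i$ and $c_i$ gains and then loses $w/2$, and $o$ gains and then loses $w$.

This completes the induction. Full vertices stay in $[1-w,1]$ and empty ones in $[0,w]$. An interior vertex of a copy changes only during calls on that copy, which gives the statements about base values.

In both algorithms the child weights sum to $\Lambda w$, so the level-$j$ weights sum to $\Lambda^{m-j}$. The level-0 calls therefore cost $\Lambda^m$ in total. The restoring round costs at most $\Lambda^m$. ∎

### A.2 Proof of Lemma 2

For Item 1, concatenate $N$ independent epochs. By (P1), each starts from the base placement. Averaging Definition 1 over the input gives $NL\le 2\rho N\Lambda^m+\beta$. Now let $N\to\infty$.

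For Item 2, properties (P1)–(P3) do not refer to distances. After rescaling, the bijection multiplies all distances, and hence all transport costs, by factors in $[1,K]$. Finally, (P3) prevents a faithful scheme from using added points whose mass is always zero. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 3

Let $g$ run on $Q$, put $\ell=5^{j-1}$, and fix $r\in\{1,\dots,\ell\}$. An *$r$-edge* joins depths $r-1$ and $r$ within a child of $Q$. Let $N_r$ be the number of own steps on $r$-edges. Since $X_g=\sum_rN_r$, it suffices to bound $N_r$ by each term of the maximum.

For $q=1,\dots,4$, let $K^q$ consist of the vertices whose depth in $Q$ lies in
$$[(q-1)\ell+r,\ q\ell+r).$$
These bands contain the $s$-, $a$-, $b$- and $c$-vertices, respectively. They contain no terminal of $Q$. Write $K_i^3$ and $K^4_i$ for the parts of color $i$.

Only $r$-edges leave any of these sets. The $r$-edges of layer 2 join $K^1$ to $K^2$. For color $i$, those of layer 3 join $K^2$ to $K^3_i$, and those of layer 4 join $K^3_i$ to $K^4_i$.

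By (P1), (P3) and Lemma 1, all these sets have charge zero when $g$ starts. At any pause, only the junctions of $Q$ contribute to their charges.

*First bound.* Track the set $K^1\cup\dots\cup K^4$ during Stage 1, and the set $K^1\cup K^2\cup K^3$ during Stage 2. The running child never contains a boundary edge of the tracked set. Hence every step entering it is counted in $N_r$.

The tracked charge starts at 0. It falls by $H$ when $K^4$ is dropped. At the end of Stage 2 it is at least $-P$, because all $b$-vertices are full again and there are only $P$ $s$-vertices. Thus $N_r\ge H-P$.

*Second bound.* For each phase $p$, put $i=\pi(p)$ and track:

- $K_i^3\cup K_i^4$ during Stage 1;
- $K_i^3$ from then until part (b) of phase $p$ starts;
- $K^2\cup K^3_i$ during that part (b).

Again, the running child never contains a boundary edge of the tracked set. The tracked charge starts at 0, falls by $H_i$ at the first switch, rises by $\alpha_p$ at the second, and ends at 0. So at least $(H_i-\alpha_p)_+$ own steps on $r$-edges enter it.

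In every round, the sets tracked for different phases are disjoint. No step is therefore counted twice, and $N_r\ge\sum_p(H_{\pi(p)}-\alpha_p)_+$. ∎

### B.2 Proof of Lemma 4

At the end of Stage 1, the $c$-vertices have total mass $w$. At the end of any part (a), the $a$-vertices have total mass $w/B$. Applying (P2) and (P3) to each fixed input and averaging gives
$$\mathbb E[H]\ge \frac w\lambda,\qquad \Pr[\alpha_p\ge1]\le\frac{\lambda w}{B}.$$

Let $\mathcal E$ be the event $H\le2P$. Outside $\mathcal E$ we have $H-P\ge H/2$. Lemma 3 therefore yields
$$\frac{X_g}{5^{j-1}}\ \ge\ \mathbf 1_{\mathcal E^c}\frac H2+\mathbf 1_{\mathcal E}\sum_{p\le B/2}H_{\pi(p)}\big(1-\mathbf 1[\alpha_p\ge1]\big).$$

The permutation $\pi$ is uniform and independent of everything up to the end of Stage 1. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{p\le B/2}H_{\pi(p)}\Big]=\tfrac12\,\mathbb E[\mathbf 1_{\mathcal E}H].$$

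Now fix $p\le B/2$. Condition on the input and the placements up to the end of part (a) of phase $p$. This determines $\mathcal E$, $\alpha_p$ and all $H_i$. The color $\pi(p)$ is still uniform over at least $B/2$ values, so
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1[\alpha_p\ge1]\,H_{\pi(p)}\big]\le\frac{\lambda w}{B}\cdot\frac{2P}{B/2}.$$

Summing over $p\le B/2$, and using $B=8m^2P$ and $\lambda\le m$, we get
$$\frac{\mathbb E[X_g]}{5^{j-1}}\ge\frac{w}{2\lambda}-\frac{2\lambda wP}{B}=\frac w{2\lambda}-\frac{\lambda w}{4m^2}\ge\frac{w}{4\lambda}.\qquad∎$$

### B.3 Proof of Lemma 5

Put $L=\log_2(8m^2)$. The recurrence $P_j=8m^2P_{j-1}^6$ gives $\log_2P_j=L(6^j-1)/5$.

The root of each $T_j$ has a single outgoing edge. Hence every vertex of $T_m$ has at most $8m^2P_{m-1}\le2^h$ outgoing edges, where $h=\lceil6^mL\rceil$.

Label the outgoing edges of each vertex by distinct $h$-bit strings, each followed by $h$ zeros. Map a vertex to the concatenation of the labels on its path from the root. The image lies in the complete binary tree of depth $2h\,5^m=2^{\mathcal O(m)}$.

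Consider two vertices at distance $\delta$. If one is an ancestor of the other, their images are at distance $2h\delta$. Otherwise $\delta\ge2$, and the image distance lies between $2h\delta-2h\ge h\delta$ and $2h\delta$. ∎

### B.4 Proof of Lemma 6

We use the standard randomly shifted decomposition. Let $h$ be minimal with $2^h>D$, and draw $\zeta$ uniformly from $\{0,\dots,2^h-1\}$. The *rank* of an edge between depths $q-1$ and $q$ is the largest $i\le h$ such that $2^i$ divides $q+\zeta$.

For $0\le i\le h+1$, the level-$i$ clusters are the components left after deleting all edges of rank at least $i$. These partitions are nested, and a level-$i$ cluster has diameter at most $2(2^i-1)$.

Join each level-$i$ cluster to its parent cluster by an edge of weight $2^i$. This gives an HST whose leaves are the original vertices. Leaves whose lowest common ancestor has level $i$ are at distance $2(2^i-1)$, so no distance shrinks.

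An edge has rank $i$ with probability at most $2^{-i}$. In that case its endpoints are at HST distance less than $2^{i+2}$. Every distance therefore has expected stretch at most $4(h+1)$. Running the HST scheme of [1, 6] proves the lemma. ∎

## C Proofs of Section 5

For a vertex $z$ of a copy $Q$, let $\mathrm{dep}_Q(z)$ be its distance to the nearer terminal of $Q$. The *height* of a vertex is its distance from the source of $G_m$. Every vertex of a copy lies on a height-increasing path between the terminals of that copy.

### C.1 Proof of Lemma 7

Let $\mathcal M$ be the moving cost in the epoch. By (P1), a vertex at its base value has nonnegative excess.

*The potential.* Every copy is called exactly once per epoch. Call a copy *fresh* if its call has not started. If $z$ is interior to a fresh copy, let $\varphi(z)=\mathrm{dep}_Q(z)$ for the largest such copy $Q$. Otherwise let $\varphi(z)=0$. The function $\varphi$ changes by at most 1 along any edge.

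Let $\Psi=\sum_z\varphi(z)\,\mathrm{excess}(z)$. It is zero at both ends of the epoch, and each step raises it by at most 1.

When a call $g$ on $Q$ starts, $\varphi(z)$ falls by
$$\mathrm{drop}(z)=\mathrm{dep}_Q(z)-\mathrm{dep}_{Q'}(z)\ge0$$
for each vertex $z$ of each child $Q'$. By Lemma 1, the interior excesses of $Q$ are nonnegative at this moment. So $\Psi$ falls by some $S_g\ge0$, and $\sum_gS_g\le\mathcal M$. Together with (1),
$$\sum_g(X_g+S_g)\le2\mathcal M.\tag{3}$$

*Cuts and cells.* Fix $g$, write $\ell=\ell_g$, and let $r\in\{1,\dots,\lceil\ell/2\rceil\}$. In each child, cut the $r$-th layer of edges. Count layers from $s$ in the child $us$, and from the source in every other child. The cuts divide $Q$ into *cells*, one around each junction and terminal.

Call $r$ *spoiled* if either of the following occurs:

- a vertex in one of the seven junction cells has positive excess when $g$ starts;
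- an own step of $g$ crosses a cut edge.

The second cause spoils at most $X_g$ values of $r$. We claim that the first spoils at most $S_g$.

A vertex in a diamond child has $\mathrm{drop}(z)\ge\ell$. Now take a vertex in a stem, at distance $\delta$ from that stem's junction. It lies in a junction cell for $(\lceil\ell/2\rceil-\delta)_+$ values of $r$. When this number is positive, it is at most $\ell-2\delta=\mathrm{drop}(z)$. So each vertex with positive excess spoils at most $\mathrm{drop}(z)$ values, which proves the claim.

*Each $r$ is spoiled with probability at least $\Pr[O_g]/2$.* Condition on a history up to the checkpoint in which $O_g$ holds. If $r$ is already spoiled, there is nothing to prove.

Otherwise, write $q(z)$ for the charge of the cell of junction $z$. All seven charges started at zero, and cut edges have been crossed only within $sa_1$, $sa_2$ and $bc_1$. Therefore
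$$q(s)+q(a_1)+q(a_2)=0,\qquad q(b)+q(c_1)=0 .$$
By Lemma 1 and (P1), we have $q(s)\ge-1$ and $q(a_1),q(a_2)\ge0$. The event $O_g$ gives $q(c_1)\ge1$. Hence $q(b)\le-1$, and $q(a_{i^*})=0$ for some $i^*$.

With probability $1/2$, Stage 2 draws $i^*$. At the end of that stage, both $a_{i^*}$ and $b$ are at their base values, so $q(a_{i^*})+q(b)\ge0$. Steps inside the running child cannot change this sum. An own step must therefore have crossed a cut edge, spoiling $r$.

Summing over $r$ gives $\mathbb E[X_g+S_g]\ge\ell\Pr[O_g]/4$. The lemma follows from (3). ∎

### C.2 Proof of Lemma 8

Put $\theta=1/(2\sqrt m)$ and $\sigma=\sqrt{1+\theta^2}$. Draw $W$ with height as the horizontal coordinate. Give $a_1,c_1$ vertical coordinate $\theta$, give $a_2,c_2$ vertical coordinate $-\theta$, and put the other vertices on the axis.

Define the embedding $\Phi$ recursively. Place the terminals of $G_m$ at distance $6^m$. Once the terminals of a copy are placed, place its junctions by a similar image of the drawing of $W$.

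For a level-$j$ copy $Q$, write the Euclidean distance between its terminals as $\kappa(Q)6^j$. Passing to a child multiplies $\kappa$ by 1 on a stem and by $\sigma$ on a diamond. Thus
$$1\le\kappa(Q)\le\sigma^m\le e^{1/8}<8/7 .$$
Applying this to single edges gives $|\Phi(z)-\Phi(z')|\le\frac87d(z,z')$.

For $z\in Q$, let the *shadow* $z_Q$ be the point at the same relative height on the segment between the images of the terminals of $Q$. We claim that
$$|\Phi(z)-z_Q|\le\tfrac23\,\theta\,\kappa(Q)\,\mathrm{dep}_Q(z).\tag{4}$$

The claim is trivial at level 0. Let $z$ lie in a child $Q'$ of length $\ell$. If $Q'$ is a stem, then $z_{Q'}=z_Q$ and (4) follows by induction.

Otherwise let $\xi\in[0,\ell]$ be the distance from $z$ to the nearest of $s,b,o$. Then
$$|z_{Q'}-z_Q|=\theta\kappa(Q)\xi,\qquad \mathrm{dep}_{Q'}(z)=\min(\xi,\ell-\xi),\qquad \mathrm{dep}_Q(z)\ge\ell+\xi .$$
By induction, it suffices to check that $\xi+2\sigma\min(\xi,\ell-\xi)\le2\ell$. This holds because $\sigma\le3/2$, and (4) follows.

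Now let $z\ne z'$, and let $Q$ be a smallest copy containing both. If $Q$ is an edge, their images are at distance at least 1. Otherwise they lie in different children $Q',Q''$. Their distance $\delta$ within $Q$ satisfies
$$\delta\ge d(z,z'),\qquad \delta\ge\mathrm{dep}_{Q'}(z)+\mathrm{dep}_{Q''}(z').$$

Let $\Delta$ be their height difference. If the two children lie on a common directed path of $W$, then $\delta=\Delta$. Otherwise they lie on opposite sides of one diamond. In that case $\delta\le\Delta+\xi+\xi'$, and the vertical offset of the two shadows, in the frame of $Q$, is $\kappa(Q)\theta(\xi+\xi')$.

In both cases the horizontal offset is $\kappa(Q)\Delta$. Cauchy–Schwarz gives
$$|z_{Q'}-z'_{Q''}|\ge\kappa(Q)\,\theta\delta/\sigma .$$
Applying (4) to both children and using $\sigma^2\le5/4$, we obtain
$$|\Phi(z)-\Phi(z')|\ge\kappa(Q)\,\theta\delta\Big(\frac1\sigma-\frac{2\sigma}3\Big)\ge\frac{\theta}{7}\,d(z,z').$$
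The distortion is at most $8/\theta=16\sqrt m$. ∎

### C.3 Proof of Theorem 4

Attach a pendant vertex to each vertex of $G_m$ by a unit edge. Give each pendant vertex mass 1 in all rounds, and increase $k$ accordingly. Let $D$ be the diameter of the new graph and put $N=2\gamma kD+6^m$.

Run one epoch of Algorithm 2. In round $t$, place:

- $N$ clients at every vertex with $y^t_z=1$;
- $\ell_g$ clients at the vertex $c_1$ of each call $g$ whose checkpoint is the end of round $t$.

The calls running in a round have distinct levels, so each round has at most $6^m$ clients of the second kind. Because of the pendant vertices, a client at $z$ has fractional cost $1-y^t_z$. By (2),
$$\sum_tf_{R_t}(y^t)=\sum_g\ell_g-\frac{m6^m}{12}.\tag{5}$$

*Online algorithms.* We may assume (P1). A round violating it costs at least $N$ in connection. Replace its placement by any placement satisfying (P1). The connection cost of the round becomes at most $6^m$, and the weighted moving cost increases by at most $2\gamma kD$. The modified algorithm is still online and costs no more.

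The pendant vertices are now always open. Transport cost depends only on the difference of two placements, so deleting them leaves the moving cost unchanged. Lemma 7 with $\gamma=8$ shows that the expected total cost is at least
$$\sum_g\ell_g\big(1-\Pr[O_g]\big)+\sum_g\ell_g\Pr[O_g]=\sum_g\ell_g .$$
By (5) and Lemma 1, this exceeds the fractional connection cost by at least $\frac m{192}\,\gamma\sum_t\|y^t-y^{t-1}\|$. Since $m=\Theta(\log n)$, the first claim follows.

*The offline optimum.* Optimal transports between consecutive $y^t$ form a flow of value $k$ in the time-expanded network with unit vertex capacities. By flow integrality, this flow is a convex combination of integral flows.

A random one of these flows has marginals $y^t$, and its expected moving cost is at most the fractional one. It keeps every pendant vertex open, so a client at $z$ pays $1-y_z^t$ in expectation. Some integral trajectory therefore costs at most the fractional total. ∎
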